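\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Maximum principles for fully coupled forward-backward stochastic difference systems with degenerate monotonicity or smoothing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We consider finite horizon optimal control of fully coupled forward-backward stochastic difference equations (FBS$\Delta$Es) with convex control domains, when the state equation need not be Lipschitz stable in mean square. Two classes of systems are treated. In the first, the coefficients have bounded continuous derivatives, every control admits a solution, and the system is monotone about the optimal trajectory with a random modulus $\alpha_t>0$. We prove that the maximum principle of Ji and Liu remains true if $(1+|\Delta W_{t-1}|^2)/\alpha_t$ is integrable. It can be false if this variable is only in weak $L^1$, even when the state and adjoint equations both have unique square integrable solutions. In the second class, the noise has a suitably smooth density, for instance a Gaussian one, and noise components which do not enter the coefficients act nondegenerately on the forward equation. For optimal processes with moments of order greater than two, we prove a maximum principle of Fritz John type with an explicit formula for the adjoint variables. It requires no monotonicity, no solvability for other controls, and no continuity in the forward state.

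\textbf{Keywords}: forward-backward stochastic difference equations; degenerate monotone condition; likelihood ratio; stochastic optimal control; maximum principle

\section{Introduction}

The stochastic maximum principle goes back to Kushner \cite{k72} and Bismut \cite{b78}, and was given its general form by Peng \cite{p90}. Peng \cite{p93} extended it to forward-backward systems with a convex control domain. When the two equations are fully coupled, one must first know how the state responds to the control. The usual tool is the monotone condition of Hu and Peng \cite{hp95} and Peng and Wu \cite{pw99}; see Wu \cite{w98} for the resulting maximum principle.

In discrete time, Lin and Zhang \cite{lz15} treated forward systems. Ji and Liu \cite{jl18} proved the maximum principle for partially coupled forward-backward stochastic difference equations (FBS$\Delta$Es), and for fully coupled ones with scalar noise under a uniform monotone condition. A finite state version is in \cite{jl19b}. Niu, Moon and Meng \cite{nmm25} replaced the monotone condition by the domination-monotonicity conditions of \cite{nmlt24}, and Chen and Zhang \cite{cz26} used a contraction condition on an infinite horizon. In each of these works the solution is unique and depends on the data in a Lipschitz way in mean square. This is a real restriction, because every step of a fully coupled FBS$\Delta$E contains an implicit algebraic equation, and there is no short time interval on which to solve it. The present paper determines how far the result of \cite{jl18} extends when monotonicity degenerates, and what can replace it when it fails.

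Let $W$ be a $d$-dimensional martingale and write $\Delta V_t=V_{t+1}-V_t$. The controlled system is
\begin{equation}\label{state}
\left\{
\begin{array}{rcl}
\Delta X_t&=&b(t,X_t,Y_t,Z_t,u_t)+\sigma(t,X_t,Y_t,Z_t,u_t)\Delta W_t,\\
\Delta Y_t&=&-f(t+1,X_{t+1},Y_{t+1},Z_{t+1},u_{t+1})+Z_t\Delta W_t+\Delta N_t,\\
X_0&=&x_0,\qquad Y_T=y_T,
\end{array}\right.
\end{equation}
with cost
\begin{equation}\label{cost}
J=\E\Big[\sum_{t=0}^{T-1}l(t,X_t,Y_t,Z_t,u_t)+h(X_T)\Big].
\end{equation}
Here $X_t\in\R^m$, $Y_t\in\R^n$, $N$ is a martingale strongly orthogonal to $W$, and $u_t$ lies in a nonempty convex set $U_t\subset\R^r$. The dimensions are arbitrary. We minimize $J$ over all controls and all corresponding solutions, in two settings.

\medskip
Problem 1 (degenerate system):

The coefficients are as smooth as in \cite{jl18}, and every control admits at least one solution. Monotonicity is required only between the optimal trajectory and other points, and its modulus $\alpha_t$ is random and applies only to $(y,z)$. Theorem \ref{main1} shows that the adjoint equation of \cite{jl18} has an integrable solution satisfying the same variational inequality, provided that
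\begin{equation}\label{moment}
\E\Big[\frac{1+|\Delta W_{t-1}|^2}{\alpha_t}\Big]<\infty,\qquad 1\le t\le T-1.
\end{equation}
The theorem is proved under a more general weighted stability estimate, and it contains both maximum principles of \cite{jl18}. Theorem \ref{sharp} shows that it covers systems with no square integrable adjoint process, and that $L^1$ cannot be replaced by weak $L^1$ in (\ref{moment}). In particular, unique solvability of the state and adjoint equations does not imply the maximum principle.

\medskip
Problem 2 (system with smoothing noise):

The increments of $W$ are independent and have smooth densities satisfying Assumption \ref{a-noise}. The coefficients are $C^1$ in $(y,z,u)$ and only Borel in $x$. They may depend on some components of $W$, and the remaining components must reach every direction of the forward equation that $(y,z,u)$ can influence. A control may have no solution or many. For optimal processes with slightly more than the usual integrability, Theorem \ref{main2} gives a maximum principle of Fritz John type. The forward adjoint equation and the variational inequality keep their form, while the backward adjoint equation is replaced by an explicit formula. The multipliers are normal when certain explicit matrices are invertible. This theorem applies to the counterexample of Theorem \ref{sharp}.

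\medskip
Neither setting contains the other. We do not treat nonconvex control domains, the coupled initial condition of \cite{nmm25}, or the infinite horizon of \cite{cz26}.

For Problem 1 we work in a weighted space. Integrability of the reciprocal weight is a familiar hypothesis for degenerate elliptic equations \cite{t71}, and the Riesz theorem was used to produce adjoint variables in \cite{lz15}. The difficulty here is that the product of a variation and an adjoint variable need not be integrable. We therefore apply the product rule of \cite{jl18} conditionally, to a combination in which the bad terms cancel. For Problem 2 we avoid solving the future equations again. A perturbation at time $t$ is absorbed by an affine change of $\Delta W_t$, which carries solutions after time $t$ to solutions. This is the idea of the likelihood ratio method \cite{g90}. We combine it with chattering \cite{w72} and with Brouwer's theorem, as in the multiplier rules of \cite{h74,it79}. The use of a forward multiplier to weight the continuation problem is known from recursive contracts \cite{mm19}.

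Section 2 contains the notation and the assumptions. Problem 1 and the counterexample are treated in Section 3, and Problem 2 in Section 4.

\section{Preliminaries and model formulation}

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{0\le t\le T},P)$ be a complete filtered probability space with $\mathcal F_0$ trivial, and put $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The martingale $W$ is square integrable and $\E_t[\Delta W_t\Delta W_t^*]=I_d$, where $*$ denotes the transpose or adjoint. Matrices carry the Frobenius inner product, and $C$ denotes a constant which may vary. For $w\in\R^d$ set
\[
\varpi(w)=(1,w^*)^*\in\R^{1+d},\qquad \varpi_t=\varpi(\Delta W_t),
\]
so that $\E_t[\varpi_t\varpi_t^*]=I_{1+d}$.

As in \cite{jl18}, the coefficients are adapted, $y_T$ is square integrable, and $f(T,\cdot)$ does not depend on $z$. Write $\theta=(y,z)\in\R^{n\times(1+d)}$ and $\Theta_t=(Y_t,Z_t)$. For $t<T$ define
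\[
B(t,x,\theta,u)=(x+b,\sigma)\in\R^{m\times(1+d)},\qquad G(t,x,\theta,u)=y+f\in\R^n,
\]
with $f(0,\cdot)=0$. At time $T$ there is no variable $\theta$, and we set $B(T,\cdot)=0$, $G(T,x,u)=y_T+f(T,x,y_T,u)$ and $l(T,x,u)=h(x)$. Put $\Lambda_t=(X_t,\Theta_t)$ for $t<T$ and $\Lambda_T=X_T$. For square integrable processes, (\ref{state}) is equivalent to $X_0=x_0$ and
\begin{equation}\label{state2}
X_{t+1}=B(t,\Lambda_t,u_t)\varpi_t,\qquad
\Theta_t=\E_t\big[G(t+1,\Lambda_{t+1},u_{t+1})\varpi_t^*\big],\qquad t<T.
\end{equation}
Indeed, the second equation says exactly that $\Delta N_t=G(t+1,\Lambda_{t+1},u_{t+1})-\Theta_t\varpi_t$ is conditionally orthogonal to $1$ and $\Delta W_t$. This martingale will not be needed again.

\begin{definition}
Let $\mathcal U$ be the set of adapted square integrable $u$ with $u_t\in U_t$ for $0\le t\le T$. A pair $(\Lambda,u)$ is admissible if $u\in\mathcal U$, $\Lambda$ is adapted, $\Lambda_t$ and $G(t,\Lambda_t,u_t)$ are in $L^2$, $l(t,\Lambda_t,u_t)$ is in $L^1$, $X_0=x_0$, and (\ref{state2}) holds. It is optimal if it minimizes $J$ among admissible pairs.
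\end{definition}

Fix an admissible pair $(\bar\Lambda,\bar u)$. For $\varphi=B,G,l$ we write $\bar\varphi_t=\varphi(t,\bar\Lambda_t,\bar u_t)$. The partial derivatives at this point are $\varphi_x(t)$, $\varphi_\theta(t)$, $\varphi_u(t)$, and the full derivative is $\varphi'(t)$. The Hamiltonian is
\[
H(t,x,\theta,u,\Pi,k,\lambda)=\ip{\Pi}{B(t,x,\theta,u)}-\ip{k}{G(t,x,\theta,u)}-\lambda\,l(t,x,\theta,u),
\]
where $\Pi=(p,q)\in\R^{m\times(1+d)}$ and $k\in\R^n$. Until Section 4, its derivatives are evaluated at $(t,\bar\Lambda_t,\bar u_t,\Pi_t,k_t,1)$. Written in the form (\ref{state2}), the adjoint equation of \cite{jl18} is
\begin{equation}\label{adjoint}
\Pi_t=\E_t\big[H_x(t+1)\varpi_t^*\big],\qquad k_{t+1}=-H_\theta(t)\varpi_t\quad(t<T),\qquad k_0=0.
\end{equation}
An adapted solution is called integrable if $\Pi_t$, $k_{t+1}$ and $H_x(t+1)\varpi_t^*$ are integrable for all $t<T$. The conclusion of the maximum principle in \cite{jl18} is
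\begin{equation}\label{MP}
\ip{H_u(t)}{v-\bar u_t}\le0\quad\text{for all }v\in U_t,\quad P\text{-a.s.},\quad 0\le t\le T.
\end{equation}

For Problem 1 we keep the smoothness hypothesis of \cite{jl18}.

\begin{assumption}\label{a-smooth}
The maps $B,G,l$ are $C^1$ in $(x,\theta,u)$, their derivatives are bounded by a constant, and their values at the origin are square integrable. Every $u\in\mathcal U$ belongs to at least one admissible pair.
\end{assumption}

A \emph{weight} is an adapted process with $1\ge a_0\ge a_1\ge\dots\ge a_T>0$. For adapted $V$ put
\[
\|V\|_a^2=\sum_t\E\big[a_t|V_t|^2\big],\qquad \|V\|_{1/a}^2=\sum_t\E\big[a_t^{-1}|V_t|^2\big].
\]
The residual $R(\Lambda,u)=(R^x,R^\theta)$ of (\ref{state2}) is given for $t<T$ by
\[
R^x_{t+1}=X_{t+1}-B(t,\Lambda_t,u_t)\varpi_t,\qquad
R^\theta_t=\Theta_t-\E_t\big[G(t+1,\Lambda_{t+1},u_{t+1})\varpi_t^*\big].
\]

\begin{assumption}\label{a-stable}
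There is a weight $a$ such that
\begin{equation}\label{weight}
\E\big[|\varpi_t|^2/a_{t+1}\big]<\infty,\qquad t<T,
\end{equation}
and such that every adapted square integrable $\Lambda$ with $X_0=x_0$ satisfies
\begin{equation}\label{stable}
\|\Lambda-\bar\Lambda\|_a\le C\|R(\Lambda,\bar u)\|_{1/a}.
\end{equation}
\end{assumption}

By (\ref{weight}), each $1/a_t$ is integrable, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{embed}
\E|V_t|\le C\|V\|_a,\qquad \E\big[|V_{t+1}||\varpi_t|\big]\le C\|V\|_a.
\end{equation}
We shall see that Assumption \ref{a-stable} follows from the next condition. The matrix $\Gamma$ allows $m\neq n$, as in \cite{pw99}.

\begin{assumption}\label{a-mono}
There are a constant matrix $\Gamma\in\R^{n\times m}$ and an adapted process $\alpha_t>0$, $t<T$, satisfying (\ref{moment}), such that a.s., for all $(x,\theta)$ (with $x=x_0$ when $t=0$),
\begin{equation}\label{mono}
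\begin{aligned}
\ip{\Gamma(x-\bar X_t)}{G(t,x,\theta,\bar u_t)-\bar G_t}\hspace{9em}&\\
{}-\ip{\theta-\bar\Theta_t}{\Gamma\big(B(t,x,\theta,\bar u_t)-\bar B_t\big)}&\ge\alpha_t|\theta-\bar\Theta_t|^2,\quad t<T,\\
\ip{\Gamma(x-\bar X_T)}{G(T,x,\bar u_T)-\bar G_T}&\ge0.
\end{aligned}
\end{equation}
\end{assumption}

For Problem 2 we drop these three assumptions and use the two below. For a matrix $S\in\R^{d\times(1+d)}$ put $\tau_S(w)=w+S\varpi(w)$.

\begin{assumption}\label{a-noise}
$\Omega=(\R^d)^T$, the increments $\Delta W_t$ are the coordinates, and the filtration is the completed natural one. The increments are independent with positive $C^1$ densities $\pi_t$. For every $\varrho<\infty$ there is $\eta>0$ such that
\[
\sup_{|S|\le\eta}\frac{\pi_t(\tau_Sw)+|\varpi(w)|\,|\nabla\pi_t(\tau_Sw)|}{\pi_t(w)}\in L^\varrho(\pi_t(w)dw).
\]
\end{assumption}

For the standard Gaussian density the supremum is at most $C|\varpi(w)|^2\exp(C\eta|\varpi(w)|^2)$. For a Student density with identity covariance it is bounded when $\eta$ is small. So both are allowed.

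\begin{assumption}\label{a-range}
For some $d_0\in\{0,\dots,d\}$ the following hold.
\begin{enumerate}
\item At time $t$, the maps $B,G,l$ are Borel functions of $(x,\theta,u)$ and of the first $d_0$ components of $\Delta W_0,\dots,\Delta W_{t-1}$. They are $C^1$ in $(\theta,u)$.
\item For $t<T$ there is an $\mathcal F_t$-measurable matrix $\sigma_t^\sharp\in\R^{d\times m}$, whose first $d_0$ rows vanish, such that a.s.
\[
(\bar\sigma_t\sigma_t^\sharp-I_m)\big(B(t,\bar X_t,\theta,u)-\bar B_t\big)=0\quad\text{for all }\theta\text{ and all }u\in U_t,
\]
where $\bar\sigma_t=\sigma(t,\bar\Lambda_t,\bar u_t)$.
\end{enumerate}
\end{assumption}

The second part holds whenever the last $d-d_0$ columns of $\bar\sigma_t$ have rank $m$. Deterministic coefficients correspond to $d_0=0$.

\section{Maximum principle for the degenerate FBS$\Delta$E system}

In this section $(\bar\Lambda,\bar u)$ is an optimal pair. We begin with the a priori estimate.

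\begin{lemma}\label{l-mono}
Assumptions \ref{a-smooth} and \ref{a-mono} imply Assumption \ref{a-stable}, with $a_t=\min(1,\alpha_0,\dots,\alpha_t)$ for $t<T$ and $a_T=a_{T-1}$.
\end{lemma}

\begin{proof}
For $s\le t$ we have $\E[|\varpi_t|^2/\alpha_s]=(1+d)\E[1/\alpha_s]<\infty$. Together with (\ref{moment}), this gives (\ref{weight}).

Let $\delta=(\xi,\vartheta)=\Lambda-\bar\Lambda$ and $R=R(\Lambda,\bar u)$. Put $\beta_t=B(t,\Lambda_t,\bar u_t)-\bar B_t$ and $\gamma_t=G(t,\Lambda_t,\bar u_t)-\bar G_t$. All these variables are square integrable, $|\beta_t|+|\gamma_t|\le C|\delta_t|$, and
\[
\xi_0=0,\qquad \xi_{t+1}=\beta_t\varpi_t+R^x_{t+1},\qquad \vartheta_t=\E_t[\gamma_{t+1}\varpi_t^*]+R^\theta_t.
\]
Hence
\[
\E\ip{\Gamma\xi_{t+1}}{\gamma_{t+1}}-\E\ip{\vartheta_t}{\Gamma\beta_t}
=\E\ip{\Gamma R^x_{t+1}}{\gamma_{t+1}}-\E\ip{\Gamma\beta_t}{R^\theta_t}.
\]
Summing over $t<T$ and using (\ref{mono}), we get $\|\vartheta\|_a^2\le C\|\delta\|_a\|R\|_{1/a}$. Since $a_{t+1}\le a_t\le1$ and $\E_t|\beta_t\varpi_t|^2=|\beta_t|^2$,
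\[
\E\big[a_{t+1}|\xi_{t+1}|^2\big]\le C\,\E\big[a_t(|\xi_t|^2+|\vartheta_t|^2)\big]+2\|R\|_{1/a}^2.
\]
By induction $\|\xi\|_a^2\le C\|\vartheta\|_a^2+C\|R\|_{1/a}^2$. Thus $\|\delta\|_a^2\le C\|\delta\|_a\|R\|_{1/a}+C\|R\|_{1/a}^2$. As $\|\delta\|_a<\infty$, (\ref{stable}) follows.
\end{proof}

The next lemma gives the variational equation and the variational inequality.

\begin{lemma}\label{l-var}
Let Assumptions \ref{a-smooth} and \ref{a-stable} hold, and let $v$ be a bounded adapted process with $\bar u+v\in\mathcal U$. Then there is an adapted $\delta=(\xi,\vartheta)$ with $\|\delta\|_a<\infty$ such that, with $\beta_t=B'(t)(\delta_t,v_t)$ and $\gamma_t=G'(t)(\delta_t,v_t)$,
\begin{gather}
\xi_0=0,\qquad \xi_{t+1}=\beta_t\varpi_t,\qquad \vartheta_t=\E_t[\gamma_{t+1}\varpi_t^*],\qquad t<T,\label{vareq}\\
\sum_{t=0}^T\E\big[l'(t)(\delta_t,v_t)\big]\ge0.\label{varineq}
\end{gather}
\end{lemma}

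\begin{proof}
For $\varepsilon\in(0,1]$ let $u^\varepsilon=\bar u+\varepsilon v\in\mathcal U$, and choose an admissible pair $(\Lambda^\varepsilon,u^\varepsilon)$. Since $R(\Lambda^\varepsilon,u^\varepsilon)=0$, the components of $R(\Lambda^\varepsilon,\bar u)$ satisfy $|R^x_{t+1}|\le C\varepsilon|\varpi_t|$ and $|R_t^\theta|\le C\varepsilon$. By (\ref{weight}) and (\ref{stable}), the quotients $\delta^\varepsilon=(\xi^\varepsilon,\vartheta^\varepsilon)=(\Lambda^\varepsilon-\bar\Lambda)/\varepsilon$ are bounded for the Hilbert norm $\|\cdot\|_a$. Along a sequence $\varepsilon\to0$, they converge weakly to some $\delta$, and $\Lambda^\varepsilon\to\bar\Lambda$ a.s.

For $\varphi=B,G,l$ write
\[
\varphi^\varepsilon_t:=\varepsilon^{-1}\big(\varphi(t,\Lambda_t^\varepsilon,u_t^\varepsilon)-\bar\varphi_t\big)=\widetilde\varphi^{\,\varepsilon}(t)(\delta^\varepsilon_t,v_t),
\]
where $\widetilde\varphi^{\,\varepsilon}(t)$ is the average of the derivative over the segment from $(\bar\Lambda_t,\bar u_t)$ to $(\Lambda^\varepsilon_t,u^\varepsilon_t)$. These averages are bounded and tend to $\varphi'(t)$ a.s. Let $\psi$ be $\mathcal F_t$-measurable with $\E[\psi^2/a_t]<\infty$. By dominated convergence, $\psi\widetilde\varphi^{\,\varepsilon}(t)\to\psi\varphi'(t)$ strongly in $L^2(a_t^{-1}dP)$. Therefore
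\begin{equation}\label{weaklim}
\E[\psi\varphi_t^\varepsilon]\to\E\big[\psi\,\varphi'(t)(\delta_t,v_t)\big].
\end{equation}

We have $\xi^\varepsilon_{t+1}=B^\varepsilon_t\varpi_t$ and $\vartheta^\varepsilon_t=\E_t[G^\varepsilon_{t+1}\varpi_t^*]$. Test the first equation with a bounded $\mathcal F_{t+1}$-measurable $\phi$, and apply (\ref{weaklim}) to the entries of the bounded vector $\E_t[\phi\varpi_t]$. Test the second with a bounded $\mathcal F_t$-measurable $\phi$, and apply (\ref{weaklim}) at time $t+1$ to the entries of $\phi\varpi_t$, as (\ref{weight}) permits. This proves (\ref{vareq}). Finally, $\sum_t\E\,l^\varepsilon_t\ge0$ by optimality, and $\psi=1$ gives (\ref{varineq}).
\end{proof}

\begin{lemma}\label{l-adj}
Under Assumptions \ref{a-smooth} and \ref{a-stable}, equation (\ref{adjoint}) has an integrable solution. It can be taken square integrable if $a$ is bounded away from zero.
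\end{lemma}

\begin{proof}
For bounded adapted $\delta=(\xi,\vartheta)$ with $\xi_0=0$, let $\mathcal L\delta$ have the components
\[
(\mathcal L\delta)^x_{t+1}=\xi_{t+1}-B'(t)(\delta_t,0)\varpi_t,\qquad
(\mathcal L\delta)^\theta_t=\vartheta_t-\E_t\big[G'(t+1)(\delta_{t+1},0)\varpi_t^*\big].
\]
Along a sequence $\varepsilon\to0$, we have $\varepsilon^{-1}R(\bar\Lambda+\varepsilon\delta,\bar u)\to\mathcal L\delta$ a.s., and the two components are bounded by $C|\varpi_t|$ and $C$. By (\ref{weight}), the convergence also holds for $\|\cdot\|_{1/a}$. So (\ref{embed}) and (\ref{stable}) give
\[
\Big|\sum_t\E\big[l'(t)(\delta_t,0)\big]\Big|\le C\|\delta\|_a\le C\|\mathcal L\delta\|_{1/a}.
\]
By the Hahn--Banach and Riesz theorems, there are adapted processes $(\mathcal P_t)_{1\le t\le T}$ and $(K_t)_{0\le t<T}$, with $\|\mathcal P\|_a+\|K\|_a<\infty$, such that for all these $\delta$
\[
\sum_{t=0}^T\E\big[l'(t)(\delta_t,0)\big]
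=\sum_{t=0}^{T-1}\E\Big[\ip{K_t}{(\mathcal L\delta)^\theta_t}-\ip{\mathcal P_{t+1}}{(\mathcal L\delta)^x_{t+1}}\Big].
\]
By (\ref{embed}), $K_t$ and $\mathcal P_{t+1}\varpi_t^*$ are integrable. Hence so are $\Pi_t:=\E_t[\mathcal P_{t+1}\varpi_t^*]$ and $k_{t+1}:=K_t\varpi_t$. With $k_0=0$, the last identity becomes
\[
\sum_{t=1}^T\E\ip{H_x(t)-\mathcal P_t}{\xi_t}+\sum_{t=0}^{T-1}\E\ip{H_\theta(t)+K_t}{\vartheta_t}=0.
\]
Thus $\mathcal P_t=H_x(t)$ and $K_t=-H_\theta(t)$, which is (\ref{adjoint}). If $a$ is bounded away from zero, then $\mathcal P$ and $K$ are square integrable, and so are $\Pi$ and $k$.
\end{proof}

\begin{theorem}\label{main1}
Let $(\bar\Lambda,\bar u)$ be an optimal pair. Suppose that Assumption \ref{a-smooth} holds, together with Assumption \ref{a-stable} or Assumption \ref{a-mono}. Then the adjoint equation (\ref{adjoint}) has an integrable solution, and every integrable solution satisfies (\ref{MP}).
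\end{theorem}

\begin{proof}
By Lemma \ref{l-mono} we may use Assumption \ref{a-stable}, and existence is Lemma \ref{l-adj}. Let $(\Pi,k)$ be an integrable solution and put $K_t=-H_\theta(t)$. Take $v,\delta,\beta,\gamma$ as in Lemma \ref{l-var}, and set
\[
D_t=\ip{H_x(t)}{\xi_t}+\ip{k_t}{\gamma_t},\qquad c_t=l'(t)(\delta_t,v_t)+\ip{H_u(t)}{v_t}.
\]
The variables $c_t$ are integrable because $v$ is bounded. The two terms of $D_t$ are not known to be integrable separately. However, the definition of $H$ gives the pointwise identities
\begin{equation}\label{cancel}
D_T=-c_T,\qquad D_t=\ip{\Pi_t}{\beta_t}+\ip{K_t}{\vartheta_t}-c_t\quad(t<T).
\end{equation}
So $D_T$ is integrable. Suppose that $D_{t+1}$ is integrable. By (\ref{adjoint}) and (\ref{vareq}),
\[
D_{t+1}=\ip{H_x(t+1)\varpi_t^*}{\beta_t}+\ip{K_t}{\gamma_{t+1}\varpi_t^*}.
\]
Here $H_x(t+1)\varpi_t^*$ is integrable by hypothesis, and $\gamma_{t+1}\varpi_t^*$ by (\ref{embed}). Taking conditional expectations on the sets $\{|\beta_t|+|K_t|\le j\}\in\mathcal F_t$, $j\ge1$, we find
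\[
\E_tD_{t+1}=\ip{\Pi_t}{\beta_t}+\ip{K_t}{\vartheta_t}.
\]
By (\ref{cancel}), $D_t=\E_tD_{t+1}-c_t$, so $D_t$ is integrable too. Since $D_0=0$, backward induction yields $\sum_t\E c_t=0$. With (\ref{varineq}), this gives
\[
\sum_{t=0}^T\E\ip{H_u(t)}{v_t}\le0.
\]

Fix $s$ and $v^\circ\in U_s$. Take $v_t=0$ for $t\ne s$, and $v_s=(v^\circ-\bar u_s)1_A$ with
\[
A=\big\{|\bar u_s|\le j,\ \ip{H_u(s)}{v^\circ-\bar u_s}>0\big\}.
\]
Then $P(A)=0$. Letting $j\to\infty$, and letting $v^\circ$ run through a countable dense subset of $U_s$, we obtain (\ref{MP}).
\end{proof}

\begin{remark}
Both maximum principles of \cite{jl18} correspond to a constant weight. If $b$ and $\sigma$ do not depend on $(y,z)$, then (\ref{stable}) with $a\equiv1$ follows by estimating $X$ forwards and then $\Theta$ backwards. In the fully coupled case of \cite{jl18}, the monotone condition gives Assumption \ref{a-mono} with $\Gamma=I_n$ and constant $\alpha_t$; for solvability in that case see \cite{jl18,jl19a}.

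For a constant weight, the proof also allows derivatives of $l$ and $h$ with linear growth, as in \cite{nmm25}. Indeed, $l'(t)$ is then in $L^2$ and $\widetilde l^{\,\varepsilon}(t)\to l'(t)$ in $L^2$, and nothing else about the cost was used.
\end{remark}

We now show that nonconstant weights give new cases, and that the moment condition is sharp.

\begin{theorem}\label{sharp}
There are two systems with $T=m=n=d=2$, independent standard Gaussian increments and deterministic coefficients, with the following properties. Both satisfy Assumption \ref{a-smooth} and have exactly one solution for each control. Both have an optimal pair along which (\ref{mono}) holds with $\Gamma=I_2$, $\alpha_0=1$ and some $\alpha_1>0$. Moreover:
\begin{enumerate}
\item[(a)] For the first system, $|\varpi_0|^2/\alpha_1$ is integrable, so that Theorem \ref{main1} applies, but (\ref{adjoint}) has no square integrable solution.
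\item[(b)] For the second system, $P(|\varpi_0|^2/\alpha_1>s)\le C/s$ for all $s>0$. Equation (\ref{adjoint}) has exactly one integrable solution, this solution is square integrable, and (\ref{MP}) fails at $t=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $(\nu,\chi)=(1/3,0)$ for (a) and $(\nu,\chi)=(3/4,1)$ for (b). For real $x\ne0$ let
\[
F(x)=x+\sgn(x)(|x|^\nu+\chi).
\]
Let $g$ be the inverse of $F$, extended by $0$ on $[-\chi,\chi]$. Since $F'(x)\to\infty$ as $x\to0$, the function $g$ is $C^1$, with $0\le g'\le1$. On $\R^2$ put $\mathbf F(x)=(F(x^1),x^2)^*$ and $\mathbf g(y)=(g(y^1),y^2)^*$. Let $O$ be the rotation by a right angle, so that $O^*=-O=O^{-1}$.

Let $e\in\R^{2\times3}$ have upper left entry $1$ and all other entries $0$, and let $B^\circ=(0,I_2)$. For $A$ near $B^\circ$ define $\Phi(A)=\E[\mathbf F(A\varpi_0)\varpi_0^*]$. The system is given by $x_0=y_T=0$ and
\begin{gather*}
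B(0,x,\theta,u)=B^\circ+\Phi(B^\circ)+ue-\theta,\qquad B(1,x,\theta,u)=\big(x-Oy-\mathbf g(y),\,I_2-z\big),\\
G(1,x,\theta,u)=y,\qquad G(2,x,u)=Ox,\qquad J=\ip{e}{\Theta_0}-cu_0,
\end{gather*}
with $U_0=[0,\varepsilon_0]$ and $U_1=U_2=\{0\}$. The constants $c$ and $\varepsilon_0$ are chosen below. Let $w$ be the first component of $\Delta W_0$, and put
\[
\kappa_0=\E F'(w),\qquad \kappa=\E[wF(w)]=\kappa_0+\chi\,\E|w|,
\]
where the last equality is Gaussian integration by parts.

\emph{The state equation.} At $t=1$, (\ref{state2}) reads $\Theta_1=OB(1,\Lambda_1,0)$. Equivalently,
\[
\mathbf g(Y_1)=X_1,\qquad I_2-Z_1=(I_2+O)^{-1}.
\]
So a solution is obtained from any root, close to $\Phi(B^\circ)$, of
\begin{equation}\label{root}
\Theta_0=\Phi\big(B^\circ+\Phi(B^\circ)+u_0e-\Theta_0\big).
\end{equation}
The map $\Phi$ is $C^1$ near $B^\circ$, as one sees by differentiating the Gaussian density. It is monotone because $\mathbf F$ is, so $I+\Phi'(B^\circ)$ is invertible. Hence (\ref{root}) has a $C^1$ solution $\Theta_0(u_0)$ for small $u_0$, with $\Theta_0(0)=\Phi(B^\circ)$. If $\widetilde\Lambda$ is any other solution of (\ref{state2}) with the same control, monotonicity of $\mathbf g$ gives
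\[
0\le\E\ip{X_1-\widetilde X_1}{Y_1-\widetilde Y_1}=-|\Theta_0-\widetilde\Theta_0|^2.
\]
Thus $\widetilde X_1=X_1$. The first component of $X_1$ is a.s. nonzero, so $\widetilde\Lambda=\Lambda$.

Since $F$ is odd, $\E[F(w)(w^2-1)]=0$, and differentiation of the density gives $\Phi'(B^\circ)e=\kappa e$. Consequently $\Theta_0'(0)=\frac{\kappa}{1+\kappa}e$. Choose $c<\frac{\kappa}{1+\kappa}$. In case (b), where $\kappa>\kappa_0$, require also $c>\frac{\kappa_0}{1+\kappa_0}$. Then $J'(0)>0$, so $\bar u_0=0$ is optimal when $\varepsilon_0$ is small. Along this pair $\bar X_1=\Delta W_0$.

\emph{The modulus.} The left side of (\ref{mono}) equals $|\theta-\bar\Theta_0|^2$ at $t=0$ and vanishes at $t=2$. At $t=1$ it equals $\ip{y-\bar Y_1}{\mathbf g(y)-\bar X_1}+|z-\bar Z_1|^2$. For real $x\ne0$ and $x'$,
\[
\big|\sgn(x')|x'|^\nu-\sgn(x)|x|^\nu\big|\le2|x|^{\nu-1}|x'-x|,
\]
and $xx'\le0$ implies $|x'-x|\ge|x|$. Taking $x'=g(y)$ for real $y$, we get
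\[
|y-F(x)|\le\big(1+2|x|^{\nu-1}+2\chi|x|^{-1}\big)|g(y)-x|.
\]
Since $g$ is nondecreasing, (\ref{mono}) holds with $1/\alpha_1=1+2|w|^{\nu-1}+2\chi|w|^{-1}$. In $|\varpi_0|^2/\alpha_1$ every term is integrable except $2\chi(1+\widetilde w^2)/|w|$, where $\widetilde w$ is the second component of $\Delta W_0$. By independence, this term exceeds $s$ with probability at most $C/s$.

\emph{The adjoint equation.} At $t=1$, (\ref{adjoint}) reads
\[
(p_1,q_1)=O\big(O^*p_1+\mathbf g'(\bar Y_1)p_1+k_1,\ q_1\big).
\]
So $q_1=0$ and $H_x(1)=p_1=-\mathbf F'(\Delta W_0)k_1$. At $t=0$ we have $k_1=K_0\varpi_0$, with $K_0=\Pi_0+e$ and
\[
\Pi_0=-\mathcal RK_0,\qquad \mathcal RK:=\E\big[\mathbf F'(\Delta W_0)K\varpi_0\varpi_0^*\big].
\]
The linear map $\mathcal R$ is positive semidefinite, and $\mathcal Re=\kappa_0e$ because $F'$ is even. Hence there is exactly one integrable solution, and for it
\[
K_0=\frac{e}{1+\kappa_0},\qquad p_1=-\frac{(F'(w),0)^*}{1+\kappa_0},\qquad H_u(0)=c+\ip{\Pi_0}{e}=c-\frac{\kappa_0}{1+\kappa_0}.
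\]
It is square integrable if and only if $\nu>1/2$. In case (b), $H_u(0)>0$, so (\ref{MP}) fails for $v=\varepsilon_0$.
\end{proof}

\begin{remark}
For $T=2$, condition (\ref{moment}) is also necessary for each individual modulus, whatever the noise. Let $\alpha_1\in(0,1]$ be $\mathcal F_1$-measurable with $\E[|\varpi_0|^2/\alpha_1]=\infty$. Keep $G$, $x_0$, $y_T$ as above, and take $U_t=\{0\}$, $B(0,\cdot)=-\theta$, $B(1,\cdot)=(x-Oy-\alpha_1y,-z)$ and $J=\ip{A}{\Theta_0}$. The same computations show that the only solution is zero and that (\ref{mono}) holds. They also show that an integrable solution of (\ref{adjoint}) must satisfy
\[
K_0+\E[K_0\varpi_0\varpi_0^*/\alpha_1]=A.
\]
The matrices $K_0$ for which this expectation exists form a proper subspace. So for some $A$ there is no integrable solution.
\end{remark}

\section{Maximum principle for the FBS$\Delta$E system with smoothing noise}

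In Theorem \ref{sharp}(b), the adjoint equation sees $F'$ but misses the jump of $F$. We now give a formula for $\Pi$ which includes such contributions. Only Assumptions \ref{a-noise} and \ref{a-range} are in force.

Put $L^{2+}=\bigcup_{\varrho>2}L^\varrho$ and $L^{1+}=\bigcup_{\varrho>1}L^\varrho$. Call an admissible pair \emph{regular} if, for every $s$,
\begin{equation}\label{regular}
\Lambda_s,\ u_s,\ G(s,\Lambda_s,u_s)\in L^{2+},\qquad l(s,\Lambda_s,u_s)\in L^{1+}.
\end{equation}
Throughout this section $(\bar\Lambda,\bar u)$ is regular and minimizes $J$ among regular pairs. This includes every optimal pair satisfying (\ref{regular}).

Let $\mathcal C_t$ be the set of \emph{continuations from time $t$}. These are the adapted processes $c=(\Lambda_s,u_s)_{t\le s\le T}$ with $X_t=\bar X_t$ and $u_s\in U_s$ which satisfy (\ref{state2}) and (\ref{regular}) at the times $s\ge t$. The set $\mathcal C_t$ is stable under pasting along finite $\mathcal F_t$-measurable partitions. Set
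\[
G_t^c=G(t,\Lambda_t,u_t),\qquad J_t^c=\E_t\sum_{s=t}^Tl(s,\Lambda_s,u_s),
\]
and write $\bar J_t$ for the value of $J^c_t$ along $(\bar\Lambda,\bar u)$. We say that an $\mathcal F_t$-measurable $(\lambda,k)\in[0,\infty)\times\R^n$ is \emph{supporting at time $t$} if
\begin{equation}\label{support}
\lambda(J^c_t-\bar J_t)+\ip{k}{G^c_t-\bar G_t}\ge0\quad\text{a.s., for every }c\in\mathcal C_t.
\end{equation}
By optimality, $(1,0)$ is supporting at time $0$.

We use the following selection theorem \cite[Theorems III.22 and III.23]{cv77}. If $\mathcal G$ is a complete $\sigma$-algebra on $\Omega$ and $A\in\mathcal G\otimes\mathcal B(\R^j)$, then the projection of $A$ on $\Omega$ belongs to $\mathcal G$, and on this projection $A$ has a $\mathcal G$-measurable selection.

Write $S=(S_0,S_1)$ with $S_1\in\R^{d\times d}$. For $|S|\le1/2$, the law of $\tau_S(\Delta W_t)$ has the density $L_S\pi_t$, where
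\[
L_S(w)=\frac{\pi_t(\tau_S^{-1}w)}{\pi_t(w)\det(I_d+S_1)}.
\]

\begin{lemma}\label{l-ratio}
The function $L_S(w)$ is $C^1$ in $S$, and its gradient at $S=0$ is
\[
M_t(w)=-\nabla\log\pi_t(w)\,\varpi(w)^*-(0,I_d).
\]
For every $\varrho<\infty$ there is $\eta\in(0,1/2]$ such that $\widehat L=\sup_{|S|\le\eta}(L_S+|\nabla_SL_S|)$ belongs to $L^\varrho(\pi_t(w)dw)$.
\end{lemma}

\begin{proof}
We have $\tau_S^{-1}=\tau_{S'}$ with $S'=-(I_d+S_1)^{-1}S$. The map $S\mapsto S'$ is smooth, $|S'|\le2|S|$, and $S'=-S+o(|S|)$. The gradient of $\pi_t(\tau_{S'}w)$ in $S'$ is $\nabla\pi_t(\tau_{S'}w)\varpi(w)^*$, and that of $\det(I_d+S_1)$ at $S=0$ is $(0,I_d)$. The claims now follow from Assumption \ref{a-noise}.
\end{proof}

For Gaussian noise, $M_t(w)=(w,\,ww^*-I_d)$. For $\lambda\in\R$ and $K=(K^y,K^z)\in\R^{n\times(1+d)}$ define
\begin{equation}\label{score}
\Pi_t[\lambda,K]=(\sigma_t^\sharp)^*\Big((K^z)^*\bar\Theta_t-\E_t\Big[\big(\lambda\bar J_{t+1}+\ip{K\varpi_t}{\bar G_{t+1}}\big)M_t(\Delta W_t)\Big]\Big).
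\end{equation}
The expectation exists by (\ref{regular}) and Lemma \ref{l-ratio}. This is a linear function of $(\lambda,K)$ with $\mathcal F_t$-measurable coefficients, so $\mathcal F_t$-measurable arguments may be substituted in it.

We next construct the variations. Fix $t<T$ and a supporting pair $(\lambda,k)$ at time $t$. Fix also $v_1,\dots,v_N\in U_t$ and $c_1,\dots,c_N\in\mathcal C_{t+1}$, and let $c_0$ be the continuation given by $(\bar\Lambda,\bar u)$. We use Borel versions of all random variables. We regard $J^{c_i}_{t+1}$ and $G^{c_i}_{t+1}$ as functions $J^i(w)$ and $G^i(w)$ of $w=\Delta W_t$, suppressing the past $\omega'=(\Delta W_0,\dots,\Delta W_{t-1})$. By H\"older's inequality, we can take $\varrho$ in Lemma \ref{l-ratio} so large that, for the corresponding $\eta$ and $\widehat L$:
\begin{enumerate}
\item[(I1)] each variable $(|J^i|+|G^i||\varpi_t|)\widehat L(\Delta W_t)$ is integrable;
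\item[(I2)] $c_0,\dots,c_N$ also satisfy (\ref{regular}) under the measure $\widehat L(\Delta W_t)\,dP$.
\end{enumerate}

Let $\mathcal K=\R^{n\times(1+d)}\times\R_+^N\times\R_+^N$. For $\zeta=(\vartheta,\mu,\nu)\in\mathcal K$ put
\[
\theta=\bar\Theta_t+\vartheta,\qquad u=\bar u_t+\sum_{i=1}^N\mu_i(v_i-\bar u_t),\qquad S=\sigma_t^\sharp\big(B(t,\bar X_t,\theta,u)-\bar B_t\big).
\]
Let $\mathcal D=\mathcal D(\omega')$ be the set of $\zeta\in\mathcal K$ with $\sum\mu_i\le1$, $\sum\nu_i\le1$ and $|S|\le\eta$. It contains all sufficiently small elements of $\mathcal K$. For $\zeta\in\mathcal D$ we have $u\in U_t$, and Assumption \ref{a-range} gives
\begin{equation}\label{absorb}
B(t,\bar X_t,\theta,u)\varpi(w)=\bar B_t\varpi(\tau_Sw).
\end{equation}

Let $j\ge1$ be an integer. Put $\iota(w)=i\in\{1,\dots,N\}$ if the fractional part of $jw^1$ lies in $[\nu_1+\dots+\nu_{i-1},\,\nu_1+\dots+\nu_i)$, and $\iota(w)=0$ otherwise. Define $\Psi_j=(\Psi_j^0,\Psi_j^1)$ on $\mathcal D$ by
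\begin{align*}
\Psi_j^0(\zeta)&=\lambda\Big(l(t,\bar X_t,\theta,u)+\int J^{\iota(w)}(w)L_S(w)\pi_t(w)\,dw-\bar J_t\Big)+\ip{k}{G(t,\bar X_t,\theta,u)-\bar G_t},\\
\Psi_j^1(\zeta)&=\int G^{\iota(w)}(w)\,\varpi(\tau_S^{-1}w)^*L_S(w)\pi_t(w)\,dw-\theta.
\end{align*}
Define $\Psi=(\Psi^0,\Psi^1)$ by the same formulas, with $J^\iota$ and $G^\iota$ replaced by $\sum_{i=0}^N\nu_iJ^i$ and $\sum_{i=0}^N\nu_iG^i$, where $\nu_0=1-\sum_{i\ge1}\nu_i$.

\begin{lemma}\label{l-chatter}
For a.e. $\omega'$, the maps $\Psi_j$ are continuous and converge to $\Psi$ uniformly on $\mathcal D$. Moreover, $\Psi(0)=0$, $\Psi$ is differentiable at $0$, and for all $\rho\in\R$ and $K\in\R^{n\times(1+d)}$,
\begin{equation}\label{derivative}
\begin{aligned}
\ip{(\rho,K)}{\Psi'(0)\zeta}={}&-\ip{K+H_\theta}{\vartheta}-\sum_{i=1}^N\mu_i\ip{H_u}{v_i-\bar u_t}\\
&+\sum_{i=1}^N\nu_i\,\E_t\Big[\rho\lambda(J^i-J^0)+\ip{K\varpi_t}{G^i-G^0}\Big],
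\end{aligned}
\end{equation}
where the derivatives of $H$ are taken at $(t,\bar\Lambda_t,\bar u_t,\Pi_t[\rho\lambda,K],\rho k,\rho\lambda)$.
\end{lemma}

\begin{proof}
The vector $\varpi(\tau_S^{-1}w)$ and its derivative in $S$ are bounded by $C|\varpi(w)|$. So (I1) and dominated convergence give continuity of $\Psi_j$ and permit differentiation of $\Psi$ under the integral. They also show that the functions $J^iL_S\pi_t$ and $G^i\varpi(\tau_S^{-1}\cdot)^*L_S\pi_t$, for $|S|\le\eta$, form compact subsets of $L^1(\R^d)$.

For $\phi\in L^1(\R^d)$, with braces denoting the fractional part,
\[
\sup_I\Big|\int\phi(w)\big(1_I(\{jw^1\})-|I|\big)dw\Big|\to0,
\]
where $I$ runs over the subintervals of $[0,1)$. This is clear for indicators of boxes. It extends to $L^1$, uniformly on compact subsets, because the functionals have norm at most $1$. Hence $\Psi_j\to\Psi$ uniformly. The equality $\Psi(0)=0$ follows from (\ref{state2}) and the definition of $\bar J_t$.

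The terms in $\nu$ in (\ref{derivative}) are immediate. For the others, note that
\[
K\varpi(\tau_S^{-1}w)=K\varpi(w)-K^zS\varpi(w)+o(|S|),\qquad \E_t[\bar G_{t+1}\varpi_t^*]=\bar\Theta_t.
\]
So, at $\nu=0$ and $S=0$, the two integrals in $\rho\Psi^0+\ip{K}{\Psi^1}$ together have the $S$-gradient
\[
\E_t\Big[\big(\rho\lambda\bar J_{t+1}+\ip{K\varpi_t}{\bar G_{t+1}}\big)M_t(\Delta W_t)\Big]-(K^z)^*\bar\Theta_t.
\]
By (\ref{score}) and the definition of $S$, they contribute $-\ip{\Pi_t[\rho\lambda,K]}{B(t,\bar X_t,\theta,u)-\bar B_t}$ to first order. Adding the derivative of $\rho\lambda l+\rho\ip{k}{G}-\ip{K}{\theta}$ gives (\ref{derivative}).
\end{proof}

\begin{lemma}\label{l-transport}
For a.e. $\omega'$, there are no $j\ge1$ and $\zeta\in\mathcal D$ with $\Psi_j^1(\zeta)=0$ and $\Psi_j^0(\zeta)<0$.
\end{lemma}

\begin{proof}
Fix $j$. By Fubini's theorem, these conditions define a measurable set of pairs $(\omega',\zeta)$. Suppose that its projection has positive probability, and take an $\mathcal F_t$-measurable selection $\zeta$. Choose a subset $A\in\mathcal F_t$ of the projection, with $P(A)>0$, on which $\theta$, $u$, $G(t,\bar X_t,\theta,u)$ and $l(t,\bar X_t,\theta,u)$ are bounded. Put $\zeta=0$ outside $A$. The index $\iota(\Delta W_t)$ is $\mathcal F_{t+1}$-measurable, so the pasted process $c=c_{\iota(\Delta W_t)}$ belongs to $\mathcal C_{t+1}$.

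Let $\mathcal T:\Omega\to\Omega$ replace the coordinate $\Delta W_t$ by $\tau_{S(\omega')}(\Delta W_t)$ and leave the other coordinates unchanged. Define $\widetilde c$ to be $(\bar X_t,\theta,u)$ at time $t$ and $c\circ\mathcal T$ at later times. We check that $\widetilde c\in\mathcal C_t$.

The image of $P$ under $\mathcal T$ has density $L_S(\Delta W_t)\le\widehat L(\Delta W_t)$. So composition with $\mathcal T$ preserves almost sure statements, and $\widetilde c$ satisfies (\ref{regular}) by (I2) and the choice of $A$. The first $d_0$ rows of $S$ vanish, so $\mathcal T$ leaves the coefficients unchanged. For $s\ge t+1$, composition with $\mathcal T$ preserves $\mathcal F_s$-measurability and $\varpi_s$. It also commutes with $\E_s$, which is integration over the coordinates $\Delta W_s,\dots,\Delta W_{T-1}$. Therefore $\widetilde c$ satisfies (\ref{state2}) at all times $s\ge t+1$.

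At time $t$, (\ref{absorb}) gives the forward equation $\bar X_{t+1}\circ\mathcal T=B(t,\bar X_t,\theta,u)\varpi_t$. A change of variable gives the backward equation:
\[
\E_t\big[(G^c_{t+1}\circ\mathcal T)\varpi_t^*\big]-\theta=\Psi_j^1(\zeta)=0.
\]
Thus $\widetilde c\in\mathcal C_t$. By the same change of variable, the left side of (\ref{support}) for $\widetilde c$ equals $\Psi_j^0(\zeta)$. This is negative on $A$, a contradiction.
\end{proof}

\begin{lemma}\label{l-separate}
For a.e. $\omega'$, there is $(\rho,K)\ne0$ with $\rho\ge0$ such that (\ref{derivative}) is nonnegative for all $\zeta\in\mathcal K$.
\end{lemma}

\begin{proof}
Fix $\omega'$ for which Lemmas \ref{l-chatter} and \ref{l-transport} hold. Consider the convex cone
\[
\Psi'(0)\mathcal K+\big([0,\infty)\times\{0\}\big)\subset\R\times\R^{n\times(1+d)}.
\]
If it is not the whole space, it lies in a closed half-space through the origin, and the lemma follows.

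Suppose that it is the whole space. Take a simplex in $\R^{n\times(1+d)}$ containing the closed unit ball. For each vertex $A$ choose $\zeta(A)\in\mathcal K$ with
\[
(\Psi^0)'(0)\zeta(A)\le-1,\qquad (\Psi^1)'(0)\zeta(A)=A.
\]
Extend $\zeta(\cdot)$ affinely to the simplex; these properties persist. By Lemma \ref{l-chatter}, we can choose first $\varepsilon>0$ small and then $j$ large so that, for all $|A|\le1$,
\[
\varepsilon\zeta(A)\in\mathcal D,\qquad \big|\varepsilon^{-1}\Psi_j(\varepsilon\zeta(A))-\Psi'(0)\zeta(A)\big|\le\tfrac12.
\]
The continuous map $A\mapsto A-\varepsilon^{-1}\Psi_j^1(\varepsilon\zeta(A))$ then sends the unit ball into itself. By Brouwer's theorem it has a fixed point $A$. There $\Psi_j^1(\varepsilon\zeta(A))=0$ and $\Psi_j^0(\varepsilon\zeta(A))\le-\varepsilon/2$, contrary to Lemma \ref{l-transport}.
\end{proof}

We can now state the maximum principle for Problem 2.

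\begin{theorem}\label{main2}
Suppose that Assumptions \ref{a-noise} and \ref{a-range} hold, and that $(\bar\Lambda,\bar u)$ is regular and minimizes $J$ among regular pairs. Then for $t<T$ there are $\mathcal F_t$-measurable $\rho_t\in\{0,1\}$ and $K_t\in\R^{n\times(1+d)}$, with $(\rho_t,K_t)\ne0$ a.s., having the following properties. Set $\rho_T=1$, $\lambda_0=1$, $k_0=0$ and
\[
\lambda_{t+1}=\rho_t\lambda_t,\qquad k_{t+1}=K_t\varpi_t,\qquad \Pi_t=\Pi_t[\lambda_{t+1},K_t],
\]
and evaluate the derivatives of $H$ at $(t,\bar\Lambda_t,\bar u_t,\Pi_t,\rho_tk_t,\rho_t\lambda_t)$. Then:
\begin{enumerate}
\item[(i)] $K_t=-H_\theta(t)$ a.s. for $t<T$;
\item[(ii)] the variational inequality (\ref{MP}) holds;
\item[(iii)] $(\lambda_t,k_t)$ satisfies the global minimum condition (\ref{support}) for $0\le t\le T$.
\end{enumerate}
If, in addition, the linear maps
\[
\mathcal M_t:K\mapsto K+B_\theta(t)^*\Pi_t[0,K],\qquad t<T,
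\]
are a.s. invertible, then $\rho_t=\lambda_t=1$ for all $t$, and (i) determines $(\Pi,k)$ uniquely.
\end{theorem}

\begin{proof}
Property (iii) holds at time $0$. Suppose that it holds at some time $t<T$. For $c\in\mathcal C_{t+1}$ consider the finite dimensional random vector
\[
V^c=\Big(\E_t\big[J^c_{t+1}-\bar J_{t+1}\big],\ \E_t\big[(G^c_{t+1}-\bar G_{t+1})\varpi_t^*\big]\Big).
\]
For each open ball $\mathcal O$ with rational center and radius, choose countably many $c$ which realize the essential union of the events $\{V^c\in\mathcal O\}$. Enumerate all the chosen continuations as $c_1,c_2,\dots$. Then, for every $c\in\mathcal C_{t+1}$,
\begin{equation}\label{dense}
V^c\in\overline{\{V^{c_i}:i\ge1\}}\quad\text{a.s.}
\end{equation}

Let $v_1,v_2,\dots$ be dense in $U_t$, and apply Lemma \ref{l-separate} with $(\lambda,k)=(\lambda_t,k_t)$. By (\ref{derivative}), a.s. for every $N$, there is a unit vector $(\rho,K)$ with $\rho\ge0$ and
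\[
K=-H_\theta,\qquad \ip{H_u}{v_i-\bar u_t}\le0,\qquad \ip{(\rho\lambda_t,K)}{V^{c_i}}\ge0\qquad(1\le i\le N).
\]
The sets of such vectors are compact and decrease with $N$, so their intersection is nonempty. It is defined by countably many conditions which are linear in $(\rho,K)$ and have $\mathcal F_t$-measurable coefficients. Take a measurable selection, and divide it by $\rho$ where $\rho>0$. This gives $(\rho_t,K_t)$, and (i) and (ii) hold at time $t$.

For $c\in\mathcal C_{t+1}$, let $D^c$ be the left side of (\ref{support}) at time $t+1$, with the multipliers $(\lambda_{t+1},k_{t+1})$. Then $\E_t|D^c|<\infty$ a.s., and (\ref{dense}) gives
\[
\E_tD^c=\ip{(\lambda_{t+1},K_t)}{V^c}\ge0.
\]
Apply this inequality to the continuation which equals $c$ on $\{D^c<0\}\in\mathcal F_{t+1}$ and $(\bar\Lambda,\bar u)$ elsewhere. We get $\E_t[D^c1_{\{D^c<0\}}]\ge0$, so $D^c\ge0$ a.s. This is (iii) at time $t+1$, and the induction is complete.

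It remains to prove (ii) at time $T$. For $v\in U_T$ and $j\ge1$, use in (iii) the control equal to $v$ on $\{|G(T,\bar X_T,v)|\le j\}$ and to $\bar u_T$ elsewhere. This gives $\ip{k_T}{G(T,\bar X_T,v)-\bar G_T}\ge0$ a.s. By continuity, the inequality holds a.s. for all $v\in U_T$ at once. Differentiating along segments from $\bar u_T$ gives (ii).

Finally, (i) can be written as
\[
\mathcal M_tK_t=\rho_t\big(G_\theta(t)^*k_t+\lambda_tl_\theta(t)-B_\theta(t)^*\Pi_t[\lambda_t,0]\big).
\]
If $\mathcal M_t$ is invertible, then $\rho_t=0$ would force $K_t=0$, which is excluded. So $\rho_t=1$, and this equation determines $K_0,K_1,\dots$ successively.
\end{proof}

\begin{remark}
When $\rho\equiv1$, property (i) is the forward equation in (\ref{adjoint}), so only the equation for $\Pi$ has changed. This always happens for partially coupled systems, where $\mathcal M_t$ is the identity.

In general $\rho_t=0$ cannot be excluded. Take $T=m=n=d=1$, Gaussian noise, $B(0,\cdot)=(y+y^2,1)$, $G(1,\cdot)=x$ and $J=Y_0$. The only solution has $\Theta_0=(0,1)$. Here (\ref{score}) gives $\Pi_0[\lambda,K]=-K$, and (i) gives $K_0^y=K_0^y+\rho_0$.
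\end{remark}

To conclude, we return to the system of Theorem \ref{sharp}(b). Its optimal pair has moments of all orders, and $\bar\sigma_0=I_2$ and $\bar\sigma_1=(I_2+O)^{-1}$ are invertible. So Theorem \ref{main2} applies with $d_0=0$. We have $\bar J_1=0$ and $\bar G_1=\mathbf F(\Delta W_0)$, and the computation in Lemma \ref{l-chatter} shows that $\Pi_0[\lambda,K]=-\Phi'(B^\circ)^*K$. Hence $\mathcal M_0=I+\Phi'(B^\circ)^*$ is invertible and $\rho_0=1$. By (\ref{score}) and the oddness of $F$,
\[
\Pi_0[1,e]=-\E\big[F(w)\big(\Delta W_0,\ \Delta W_0\Delta W_0^*-I_2\big)\big]=-\kappa e.
\]
Therefore $K_0=e/(1+\kappa)$ and $H_u(0)=c-\frac{\kappa}{1+\kappa}<0$. Formula (\ref{score}) thus gives the true derivative $-J'(0)$, whereas (\ref{adjoint}) gave the wrong sign.

\end{document}
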